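# The Curse Persists: What Does the Neighbor Graph Know About the Ground Truth in Noisy High-Dimensional Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** UMAP, Isomap, sparse t-SNE and many clustering methods see their input only through its $k$-nearest-neighbor graph. We determine exactly what this graph reveals about typical points when $n$ ground truth points are corrupted by independent noise in $d$ dimensions. The graph, including all edge lengths, can be simulated from $k$ independent Gaussian-kernel samples of the ground truth around each point of interest. This holds for any ground truth distribution and for non-Gaussian noise, in every dimension above a power of $k\log n$. Conversely, for $k\ge3$ and a ground truth of any fixed shape, a polynomial-time estimator extracts all of this information from the unweighted graph. We thus obtain the exact limiting Bayes risk for questions about ground truth distances. For a ground truth of diameter $\Delta$, the phase shift occurs at $\Delta^4\asymp d/(k\log(n/k))$, whereas for PCA it occurs at $\Delta^4\asymp d/n$. Hence there are ground truths that PCA recovers from fewer than $d$ points, while every method based on the neighbor graph fails with $\exp(d^{c})$ points.

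## 1 Introduction

**Motivation.** Suppose that each data point is a ground truth point plus independent noise in all $d$ coordinates. Vandaele et al. (2022) showed that a comparison of two observed distances is reliable when the true squared distances differ by much more than $\sqrt d$, and is a coin flip when they differ by much less. Their theory concerns a fixed number of points. Their experiments raised two further questions. Does this phase shift limit dimensionality reduction methods as well? And can more data overcome it? They observed that more data helped PCA, but did not help UMAP.

Three points cannot settle these questions. A method may pool the slight biases of a great many comparisons, and the nearest of $n$ points is an extreme event that the central limit theorem does not describe. Analyzing one algorithm would also leave open whether a better one exists.

We therefore study the input that these algorithms share, the $k$-nearest-neighbor graph with its edge lengths. Our lower bounds apply to every function of this graph. They cover Isomap, Laplacian eigenmaps, and clustering on symmetrized, mutual or shared neighbor graphs. They also cover UMAP and t-SNE with neighbor-truncated affinities, when these are initialized at random or from the graph.

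**Related Work.** Distance concentration goes back to Beyer et al. (1999). That a few *hubs* attract most neighbor relations in high dimensions was studied by Newman et al. (1983) and Radovanović et al. (2010).

Much is known when the full data are available. El Karoui (2010) analyzed dense kernel matrices under noise, and Ndaoud (2022) found the sharp threshold for two Gaussian clusters. Kannan et al. (2026) showed that the SVD recovers nearest neighbors from low-rank data at an optimal noise level. Huang et al. (2026) denoise distances in a different model, with one noisy measurement per pair. For neighbor graphs, Damrich et al. (2024) found empirically that spectral distances tolerate more noise than Euclidean ones. Li and Mossel (2026) prove limitations specific to t-SNE.

The closest work is that of Li and Schramm (2023), continued by Fernandez and Zhu (2026). They threshold the inner products of a mixture of two Gaussians and give recovery algorithms for the resulting graph. The analogue of our factor $k\log(n/k)$ appears, up to further logarithms, in the sufficient conditions of Li and Schramm, and in their heuristic comparison with the block model. They leave open lower bounds that account for the information lost in forming the graph. We treat the Euclidean neighbor graph, for which we obtain such bounds with exact constants and for arbitrary geometry. We know of no earlier result of this kind.

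Three of our tools are borrowed. The passage from noisy minima to exponential weights is classical in choice theory (Yellott, 1977). The use of Grothendieck's inequality on sparse graphs is due to Guédon and Vershynin (2016). Identifying a latent variable from three conditionally independent views goes back to Kruskal (1977), and to Hu and Schennach (2008) in operator form.

**Contributions.**

- We reduce the noisy neighbor graph to a simple experiment in which each point is seen through $k$ Gaussian-kernel samples (Theorem 2.1).
- We deduce that the graph is uninformative below $\Delta^4\asymp d/(k\log(n/k))$ (Corollary 2.2).
- At this scale we compute the exact optimal risk and attain it in polynomial time (Theorem 2.3).
- We separate all neighbor graph methods from PCA by a superpolynomial factor in data size (Section 3).

## 2 Quantifying the Information in a Noisy Neighbor Graph

Section 2.1 bounds what the graph can contain. Section 2.2 shows that the bound is attained. All proofs are in Appendix A.

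### 2.1 When Neighbors Become Gibbs Samples

We work in the following setting.

- The ground truth points $x_1,\dots,x_n$ are i.i.d. from an arbitrary law $\mu$ on $\mathbb R^d$ whose support has diameter $\Delta$.
- The data are $y_i=x_i+z_i$. The noise coordinates are i.i.d. and independent of the ground truth. They have a fixed symmetric density $f$ with $f(u)\le Ce^{-cu^2}$ for some $c,C>0$. This includes Gaussian and uniform noise. We scale the variance to $1$ and write $\kappa>1$ for the fourth moment.
- The directed graph $G$ has an edge $i\to j$, labelled by $\|y_i-y_j\|$, when $y_j$ is among the $k$ nearest neighbors of $y_i$. Deleting the labels gives $G^\circ$.

We let $n\to\infty$ and allow $d,k,\mu$ to depend on $n$, subject to

$$k\le n^{c_0},\qquad k\log n\le d^{c_0},\qquad k\Delta^4=o(d). \tag{1}$$

Here $c_0>0$ is a small constant depending only on $f$. For fixed $k$, the dimension can be polylogarithmic in $n$ or arbitrarily larger than $n$. The last condition then describes the regime in which any single comparison of distances is asymptotically a coin flip.

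Let $\Phi$ be the standard normal distribution function, and define

$$\Phi(-t)=\frac kn,\qquad \beta=\frac{t}{\sqrt{(\kappa+3)d}},\qquad K_x(du)=\frac{e^{-\beta\|x-u\|^2}\mu(du)}{\int e^{-\beta\|x-u'\|^2}\mu(du')}. \tag{2}$$

Note that $t^2\sim2\log(n/k)$. In the *Gibbs experiment*, $x_1^*,\dots,x_r^*$ are i.i.d. from $\mu$. For each $i$ we observe $k$ *landmarks* $u^*_{i1},\dots,u^*_{ik}$, drawn independently from $K_{x_i^*}$.

The first theorem makes two claims. The true positions of a point's observed neighbors are distributed as landmarks. Moreover, once these positions are known, nothing else in the graph says more about the point.

**Theorem 2.1.** *Assume (1) and fix $r$. For $i\le r$ and $l\le k$, let $u_{il}$ be the ground truth position of the $l$-th nearest neighbor of $y_i$. There is a randomized map $\Psi$, depending only on $n,d,k,r,\mu,f$, such that*

$$d_{\rm TV}\Big(\big((x_i)_{i\le r},\,u,\,G\big),\ \big((x_i^*)_{i\le r},\,u^*,\,\Psi(u^*)\big)\Big)\longrightarrow0 .$$

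The main difficulty is dependence. When $d\ll n$, the distances from one point to all others satisfy many exact relations, so they cannot be replaced by independent variables. We show that the $k$ smallest distances can be replaced in this way, even if all other points are revealed. We also show that a typical point receives no edge, so its own neighbor list is its only trace in $G$.

**Corollary 2.2.** *Assume (1) and $k\log(n/k)\,\Delta^4=o(d)$. For fixed $r$, the law of $((x_i)_{i\le r},G)$ is within total variation $o(1)$ of the product of its marginals.*

In this regime no function of $G$ beats blind guessing at deciding, for instance, whether $x_1$ is closer to $x_2$ than to $x_3$. By exchangeability, the same holds for the expected fraction of correctly ordered triples in any embedding computed from $G$.

### 2.2 The Exact Risk for Ground Truths of Arbitrary Shape

We now place a fixed shape at the critical scale. Let $\mu_0$ be a compactly supported law on $\mathbb R^m$ with mean zero and invertible covariance $\Sigma$. It may describe clusters, a branching trajectory or a manifold. Take

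$$x_i=(\beta\sqrt k)^{-1/2}\,Q\xi_i,\qquad \xi_i\sim\mu_0, \tag{3}$$

where $Q:\mathbb R^m\to\mathbb R^d$ is any linear isometry. The last condition in (1) then holds automatically. In the coordinates $\xi$, the landmark law is $K_\xi(du)\propto e^{-\|\xi-u\|^2/\sqrt k}\mu_0(du)$.

A *question* consists of a finite set of answers $a$ and a bounded Borel loss $L(a;\xi_1,\dots,\xi_r)$ that depends on the points only through their pairwise distances. Let $\mathcal R_k$ be its Bayes risk in the Gibbs experiment. Let $\mathcal R_\infty$ be its Bayes risk given the observations

$$\xi_i+\tfrac12\Sigma^{-1/2}g_i,\qquad g_i\sim N(0,I_m)\text{ independent},\quad i\le r. \tag{4}$$

The graph shows neither the landmarks nor any coordinates. The next result says that this costs nothing.

**Theorem 2.3.** *Assume (1) and (3), and fix a question. The smallest risk of any estimator based on $G$ converges to $\mathcal R_k$ if $k\ge3$ is fixed, and to $\mathcal R_\infty$ if $k\to\infty$. In both cases, for every $\varepsilon>0$, a polynomial-time estimator based on $G^\circ$ comes asymptotically within $\varepsilon$ of this limit.*

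The estimator depends on $\mu_0$, $L$ and $\varepsilon$, but not on $Q$ or $f$. It holds out the first $R\ge r$ vertices, for a large constant $R$, and counts common in-neighbors:

$$\hat M_{jj'}=\frac{\#\{i>R:\ i\to j,\ i\to j'\}}{(n-R)k(k-1)}\,\mathbf 1_{j\ne j'},\qquad \hat\pi_j=\sum_{j'}\hat M_{jj'} .$$

For a constant $C_*$ depending on $\mu_0$, it finds a feasible $\hat\Gamma$ that solves, to within $1/n$, the convex program

$$\min_{X\succeq0,\ X_{jj}\le C_*}\ \sum_{j,j'}\Big(\hat\pi_j\hat\pi_{j'}X_{jj'}^2-2k(\hat M_{jj'}-\hat\pi_j\hat\pi_{j'})X_{jj'}\Big). \tag{5}$$

Finally it applies a fixed rule to finitely many statistics of $\hat\Gamma$, taken over the neighbors of the held-out vertices (Appendix A.4).

**Remark 2.4.** We draw three conclusions.

1. *Lengths and ranks add nothing.* The lower bound allows exact edge lengths, while the estimator uses only the unordered neighbor sets.
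2. *Hubs make the bound attainable.* Almost all edges end in a set of $n^{1-c}$ points, so there are enough edges to learn the geometry of these points. They then serve as landmarks for all others.
3. *The graph has an effective data size.* In the original units, the noise in (4) has covariance $(d/n_{\rm eff})\Sigma_x^{-1}$ on the span of the ground truth, where $\Sigma_x$ is the ground truth covariance and
$$n_{\rm eff}=4k\beta^2d\sim\frac{8\,k\log(n/k)}{\kappa+3}.$$
This is the error of regressing inner products, each with noise variance $d$, on $n_{\rm eff}$ points of known position. Uniform noise has $\kappa=9/5$, and is therefore less harmful than Gaussian noise of equal variance.

## 3 Learning with Neighbor Graphs

**Clustering.** Let $\mu$ be uniform on two points at distance $\Delta\ll\sqrt d$. By Vandaele et al. (2022), a single comparison favors the correct cluster with probability about $\Phi(\zeta)$, where $\zeta=\Delta^2/\sqrt{2(\kappa+3)d}$.

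Now hold $\lambda=\beta\sqrt k\,\Delta^2/2$ fixed and let $k\to\infty$. Then (4) misclassifies a point with probability $\Phi(-\lambda)$. By Theorem 2.3, the optimal error in deciding from $G$ whether two points share a cluster tends to

$$2\,\Phi(\lambda)\,\Phi(-\lambda),\qquad\text{where }\lambda\sim\zeta\sqrt{k\log(n/k)}.$$

Thus the entire graph amplifies the three-point signal by exactly $\sqrt{k\log(n/k)}$.

**Dimensionality Reduction.** Suppose the ground truth lies in a subspace of fixed dimension $m$, with $\|x_i\|\le\Delta$. Write $Y=X+Z$ for the data matrices. We have $\|ZZ^\top-dI\|_{\rm op}=O_P(\sqrt{nd}+n)$ (Vershynin, 2018, Theorem 4.6.1), and $\|XZ^\top\|_{\rm op}=O_P(n\Delta)$ by a second moment bound. The best rank-$m$ approximation of $YY^\top-dI$ therefore estimates the entries of $XX^\top$ with root mean square error

$$O_P\big(\sqrt{d/n}+1+\Delta\big).$$

This is $o_P(\Delta^2)$ once $\Delta\to\infty$ and $n\Delta^4\gg d$. So, under (1), in the range

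$$\max\Big\{1,\frac dn\Big\}\ \ll\ \Delta^4\ \ll\ \frac d{k\log(n/k)}$$

PCA recovers the geometry and every neighbor graph method fails. This justifies the practice of running PCA before building the graph: no later step can repair the loss.

**Role of Data Size.** Let $\mu$ be uniform on a segment with $\Delta^2\asymp d^{1-2/\alpha}$ and $2<\alpha<4$. This is the randomly sampled version of the hyperharmonic example of Vandaele et al. PCA succeeds once $n\gg d^{4/\alpha-1}$. For fixed $k$, Corollary 2.2 applies whenever $n\le\exp(d^\gamma)$ with $\gamma<\min\{c_0,4/\alpha-1\}$.

For $\alpha=3$, slightly more than $d^{1/3}$ points are thus enough for PCA, while no polynomial number is enough for UMAP or Isomap. This agrees qualitatively with their experiments, although those use small $n$.

## 4 Discussion and Conclusion

With enough data, the $\sqrt d$ phase shift can be overcome. Once the data have been replaced by their neighbor graph, however, it can be moved only by the factor $\sqrt{k\log(n/k)}$. At the new scale, the optimal risk is that of an explicit low-dimensional experiment.

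Our results concern typical points. They do not rule out locating the hubs, or detecting that some structure exists, below the phase shift. For $k\in\{1,2\}$ we prove only the lower bound. We have not optimized $c_0$, and we do not treat dense graphs, heavy-tailed noise or cosine neighbors. The last step of our estimator uses $\mu_0$ and is not meant to be practical. It remains open how close existing embedding methods come to the optimal risk.

## A Theorems and Proofs

Constants $c,C>0$ depend only on $f$ and may change from line to line. They do not depend on $c_0$, which we take sufficiently small and at most $1/100$. A quantity is *negligible* if it is $O(\min\{n,d\}^{-c})$. It remains so when multiplied by the fixed powers of $k$ that occur below. We write $\varphi_s$ for the $N(0,s)$ density, and set

$$v=(\kappa+3)d,\qquad \rho=\frac{\kappa-1}{\kappa+3}\in(0,1),\qquad \eta=\frac{\Delta^2}{\sqrt v},\qquad \ell=C_1\sqrt{\log n},$$

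with $C_1$ large. By (1), $k\eta^2\to0$, and eventually $\Delta\le d^{1/4}$ and $t^2\ge\log n$.

### A.1 A local limit theorem

**Lemma A.1.** *Let $0\le q\le d^{1/100}$. Let $a_1,\dots,a_q\in\mathbb R^d$ satisfy $\|a_l\|_\infty\le5d^{1/4}$ and $\|(\langle a_l,a_{l'}\rangle/d)_{l,l'}-I\|_{\rm op}\le d^{-1/4}$. For a noise vector $z$, put*

$$W(z)=d^{-1/2}\Big(\frac{\|z\|^2-d}{\sqrt{\kappa-1}},\langle a_1,z\rangle,\dots,\langle a_q,z\rangle\Big).$$

1. *On $\{\|w\|\le d^{1/100}\}$, the density of $W$ is $1+O(d^{-1/5})$ times the standard Gaussian density.*
2. *If $q\ge1$, there is a set $S$ of $6q$ coordinates such that, given the coordinates of $z$ outside $S$, the density of $W$ is at most $d^{Cq}$.*

*Proof.* Let $b_i\in\mathbb R^q$ collect the $i$-th coordinates of the $a_l$. Then $\|b_i\|\le5\sqrt q\,d^{1/4}$, and $\sum_ib_ib_i^\top$ is the Gram matrix. Deleting $6q$ terms changes this matrix by $o(d)$. Applying the Cauchy–Binet formula six times gives six disjoint blocks of $q$ coordinates, each with $|\det(b_i)_{i\in\text{block}}|\ge2^{-q/2}$. Let $S$ be their union.

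Fix $\|w\|\le d^{1/100}$ and tilt the law of $z$ by $e^{\langle w,W\rangle}$. The coordinates stay independent. Their densities $f_i$ are proportional to $f(u)$ times the exponential of a quadratic with coefficients $o(1)$. Hence $f_i\le Ce^{-cu^2}$, and $f_i\ge cf_0$, where $f_0$ is $f$ conditioned on a fixed bounded interval. The functions $\psi_i(\alpha,\gamma)=\int e^{\mathrm i(\alpha u^2+\gamma u)}f_i(u)\,du$ satisfy

$$\sup_\alpha\int|\psi_i|^2d\gamma\le C,\qquad \iint|\psi_i|^6\,d\alpha\,d\gamma\le C,\qquad |\psi_i|\le e^{-c\min\{1,\alpha^2+\gamma^2\}}. \tag{6}$$

The first bound is Plancherel's theorem. The second is the inequality $\|\psi_i\|_{L^6(\mathbb R^2)}\le C\|f_i\|_{L^2(\mathbb R)}$ of Strichartz (1977). For the third, it suffices to treat the common component $f_0$. Under $f_0$, the vector $(u^2,u)$ has nonsingular covariance, and its nonzero linear forms have no atoms. Its characteristic function also vanishes at infinity, being uniformly continuous and in $L^6$. These three facts give the bound.

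At $\tau=(\tau_0,\tau')$, the characteristic function of $W$ has modulus

$$\prod_i\big|\psi_i\big(\tau_0/\sqrt{(\kappa-1)d},\ \langle\tau',b_i\rangle/\sqrt d\big)\big|.$$

Within one block, change variables to $(\alpha,(\gamma_i)_i)$. Apply the second bound of (6) to one factor and the first bound to the others. The sixth power of the block's product then has integral at most $d^{C(q+1)}$. By Hölder's inequality, so does the product over $S$. Taking $w=0$ proves part 2.

If $q=0$, let $S$ be any six coordinates. The same integral bound follows from the Hausdorff–Young inequality, since the density of a squared coordinate is bounded in $L^{6/5}$.

The product outside $S$ is at most $\exp(-c\min\{\|\tau\|^2,d^{1/4}\})$. For $\|\tau\|\le d^{1/8}$ this follows from (6), since all arguments are then $o(1)$. For larger $\tau$, the bound in (6) is monotone along rays. So $\|\tau\|>d^{1/100}$ contributes at most $d^{C(q+1)}e^{-cd^{1/50}}$ to the inversion integral.

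Under every such tilt, the centered third absolute moments of the $d$ summands of $W$ add up to at most

$$Cd^{-3/2}\sum_i(1+\|b_i\|)^3\le Cq^{3/2}d^{-1/4}+Cd^{-1/2}\le Cd^{-0.235}.$$

Without tilting, $W$ has mean zero and covariance $I+O(d^{-1/4})$, because $f$ is symmetric. Taylor expansion now gives $\log\mathbb Ee^{\langle w,W\rangle}=\|w\|^2/2+O(d^{-1/5})$. It also shows that the tilted characteristic function of $W-w$ equals $e^{-\|\tau\|^2/2}(1+O(d^{-1/5}))$ for $\|\tau\|\le d^{1/100}$. The tilted density at $w$ is therefore $(2\pi)^{-(q+1)/2}(1+O(d^{-1/5}))$. Undoing the tilt proves part 1. ∎

### A.2 The neighbors of one point

Let $P$ be the law of a point $(x,z)$. For a ball $B$, write $P(B)$ for the probability that $x+z\in B$. Put $h(z)=(\|z\|^2-d)/\sqrt v$ and $\delta(x,x')=\|x-x'\|^2/\sqrt v\in[0,\eta]$. The *score* $s=(\|y-y'\|^2-2d)/\sqrt v$ of two points satisfies

$$s=h(z)+h(z')+\delta(x,x')-\frac{2\langle z',z+x-x'\rangle}{\sqrt v}+\frac{2\langle z,x-x'\rangle}{\sqrt v}. \tag{7}$$

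Call $(x,z)$ *regular* if $|h(z)|\le\ell$, $\|z\|_\infty\le d^{1/4}$, and $|\langle z,x-x'\rangle|\le\ell d^{1/4}$ for all $x'$ outside a set of $\mu$-mass $n^{-3}$. For each $x$ in the support of $\mu$, regularity fails with probability $O(n^{-3})$, by sub-Gaussian tail bounds and the inequalities of Bernstein and Markov.

Call a ball *small* if its center is regular and $P(B)\le p_0:=k\log^2n/n$. Let $F_x(\tau)=\int\Phi(\tau-\delta(x,x'))\,\mu(dx')$.

**Lemma A.2.**

1. *For regular $(x,z)$ and all $\tau$, we have $P(s\le h(z)+\tau)=(1+O(d^{-1/5}))F_x(\tau)+O(n^{-3})$.*
2. *If the centers of two small balls $B,\tilde B$ satisfy $|\langle z,\tilde z\rangle|\le d/2$, then $P(B\cap\tilde B)\le n^{-1-c}$.*

*Proof.* Fix $x'$ outside the exceptional set, and apply Lemma A.1 to $z'$ with the single vector $a=z+x-x'$. The random part of (7) is $\sqrt\rho\,W_0-\sqrt{1-\rho}\,W_1$. The region $\|W\|>\ell$ has probability $O(n^{-3})$ under both the true and the Gaussian law. The last term of (7) is $O(\ell d^{-1/4})$. Where $\|W\|=O(\ell)$, a shift of this size changes the Gaussian density by a factor $1+O(\ell^2d^{-1/4})$. This proves part 1.

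By part 1, a small ball has $\tau\le-(1-o(1))t$. Add the two instances of (7). For nonexceptional $x'$, a point of $B\cap\tilde B$ satisfies

$$2h(z')-2\langle z',a+\tilde a\rangle/\sqrt v\le-(2-o(1))t,$$

where $1-o(1)\le\|a+\tilde a\|^2/d\le3+o(1)$. Apply Lemma A.1 to $a+\tilde a$, rescaled to norm $\sqrt d$. The Gaussian counterpart of the left side has variance at most $4\rho+3(1-\rho)+o(1)$. Thus

$$P(B\cap\tilde B)\le(k/n)^{4/(3+\rho)-o(1)}+O(n^{-3}).$$

Since $\rho<1$, part 2 follows. ∎

Consider a query $(x,z)$, with $x$ fixed and $z$ random, and $N\in[n/2,n]$ independent *reference* points with law $P$. The *record* $\mathcal N=(x_l',z_l',s_l)_{l\le k}$ lists the $k$ nearest references and their scores, in order of distance. Let $\mathcal O$ list the other references in order of index. By exchangeability, the indices of the neighbors are uniform and independent of $(\mathcal N,\mathcal O)$.

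We define a *surrogate* record $\mathcal N^*$ as follows. Draw $A\sim N(0,\rho)$. For each reference, independently draw $x'\sim\mu$, $H\sim N(0,\rho)$ and $g\sim N(0,1-\rho)$. Draw $z'$ from the noise law conditioned on $h(z')=H$ if $|H|\le\ell$, and set $z'=0$ otherwise. Assign the score

$$s=A+V,\qquad V=H+g+\delta(x,x'),$$

and record the $k$ references with the smallest scores.

**Lemma A.3.** *Uniformly in $x$, the law of $(\mathcal N,\mathcal O)$ is at negligible total variation distance from $\mathrm{Law}(\mathcal N^*)\otimes P^{\otimes(N-k)}$.*

*Proof.* Let $a_l=z_l'+x_l'-x$, and let $B_z$ be the ball around $x+z$ with score $s_k$. Let $\mathcal E$ be the event that $B_z$ is small, that the $a_l$ satisfy the hypotheses of Lemma A.1, and that for all $l\le k$,

$$|h(z_l')|\le\ell,\qquad|\langle z_l',x_l'-x\rangle|\le\ell d^{1/4},\qquad|\langle z,a_l\rangle|\le\ell\sqrt d.$$

This event depends only on $(z,\mathcal N)$. The mass $P(B_z)$ is the $k$-th smallest of $N$ uniform variables. Together with a union bound over all references and pairs of references, this gives $\mathbb P(\mathcal E^c)=O(1/n)$.

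*The record.* Let $\Theta=(A,\mathcal N)$, where $A=h(z)$ in the true model. Use (7) with the two points exchanged. For fixed neighbors, it shows that $(A,s_1,\dots,s_k)$ is an invertible affine function of $W(z)$:

$$A=\sqrt\rho\,W_0,\qquad s_l=A+H_l+\delta_l-\sqrt{1-\rho}\,W_l+O(\ell d^{-1/4}).$$

Here $H_l=h(z_l')$ and $\delta_l=\delta(x,x_l')$, and the error term does not depend on $z$. Let $J(\Theta)$ be the density of this vector, and let $w$ be the value of $W$ determined by $\Theta$. On $\mathcal E$ we have $\|w\|\le C\ell\sqrt k\le d^{1/100}$.

Take densities with respect to Lebesgue measure times $P^{\otimes k}$, and write $(N)_k=N!/(N-k)!$. The density of $\Theta$ restricted to $\mathcal E$ is

$$D(\Theta)=(N)_k\,J(\Theta)\ \mathbb E\big[\mathbf 1_{\mathcal E}\,(1-P(B_z))^{N-k}\ \big|\ W(z)=w\big].$$

If $f_h$ denotes the density of $h(z)$, the surrogate density at such $\Theta$ is

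$$D^*(\Theta)=(N)_k\,\varphi_\rho(A)\prod_{l\le k}\Big[\varphi_{1-\rho}(s_l-A-H_l-\delta_l)\frac{\varphi_\rho(H_l)}{f_h(H_l)}\Big]\,(1-F_x(s_k-A))^{N-k}.$$

Lemma A.1, with $q=k$ and $q=0$, and Lemma A.2.1 show that on $\mathcal E$,

$$(N)_k\,J(\Theta)\,(1-P(B_z))^{N-k}=\big(1+O(d^{-1/5}k\log^2n+n^{-2})\big)D^*(\Theta). \tag{8}$$

Hence $D\le(1+\text{negligible})D^*$. Since $\int D\ge1-O(1/n)$, the two laws of $\Theta$ are negligibly close.

*The other points.* The set $\{D<D^*/n\}$ has $D$-mass at most $1/n$. Fix $\Theta$ outside it, and let $\nu_\Theta$ be the law of $z$ given $\Theta$ and $\mathcal E$. By (8), $\nu_\Theta$ has density at most $2n$ with respect to the noise law conditioned on $W(z)=w$.

Fix $\tilde z$ with $\|\tilde z\|\le2\sqrt d$ and $\|\tilde z\|_\infty\le d^{1/4}$. If $z$ is regular and $|\langle z,\tilde z\rangle|>d/2$, then the coordinates outside $S$ contribute more than $d/3$ in absolute value. Under the noise law this has probability at most $2e^{-cd}$.

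Given those coordinates, the density of $W$ is at most $d^{Ck}$, by Lemma A.1.2. Its unconditional density at $w$ is at least $n^{-Ck}$, by Lemma A.1.1. Bayes' formula gives

$$\nu_\Theta\big(|\langle z,\tilde z\rangle|>d/2\big)\le(nd)^{Ck}e^{-cd}\le e^{-cd/2}.$$

For almost every $\Theta$ this holds on a countable dense set of $\tilde z$, and hence for all $\tilde z$ by Fatou's lemma.

Given $\Theta$ and $z$, the points of $\mathcal O$ are i.i.d. from $P$ conditioned on $B_z^c$. Let $z,\tilde z$ be independent draws from $\nu_\Theta$. The chi-square divergence of $\mathrm{Law}(\mathcal O\mid\Theta,\mathcal E)$ from $P^{\otimes(N-k)}$ satisfies

$$1+\chi^2=\mathbb E\Big[\frac{P(B_z^c\cap B_{\tilde z}^c)}{P(B_z^c)P(B_{\tilde z}^c)}\Big]^{N-k}\le\mathbb E\,e^{2nP(B_z\cap B_{\tilde z})}\le e^{2n^{-c}}+e^{2k\log^2n-cd/2},$$

by Lemma A.2.2. So $\chi^2$ is negligible. ∎

Call a point a *hub* if $-(1+\rho)t/2\le h(z)\le-\rho t/2$. By Bernstein's inequality, a given point is a hub with probability at most $n^{-c}$.

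**Lemma A.4.** *The surrogate record has the following properties.*

1. *Uniformly in $x$, the pair $\big((x_l')_l,(z_l',s_l)_l\big)$ is within total variation $o(1)$ of the product of $K_x^{\otimes k}$ and a law that does not depend on $x$.*
2. *Except with negligible probability, all $k$ neighbors are hubs.*
3. *Let $N=n$ and $x\sim\mu$. There are a random variable $\theta$ containing $x$, probability densities $p_\theta\le n^{1-c}$ with respect to $P$, and a nonrandom law $\Lambda$ such that*
$$\mathbb E\|p_\theta P-K_x\otimes\Lambda\|_1^2=o(1/k).$$
*Up to negligible total variation, the neighbors in random order are i.i.d. from $p_\theta P$ given $\theta$.*

*Proof.* Let $b=-t^{-1}\log\int e^{-t\delta(x,x')}\mu(dx')\in[0,\eta]$, so that $K_x=e^{-t(\delta-b)}\mu$. For one reference, the density of $(V-b,x')$ with respect to $N(0,1)\otimes K_x$, at the point $(\tau,x')$, is

$$\exp\big((\tau+t)(\delta-b)-(\delta-b)^2/2\big)=1+O\big(\eta e^{2|\tau+t|}\big). \tag{9}$$

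Moreover,

$$H\mid(V,x')\sim N\big(\rho(V-\delta),\,\rho(1-\rho)\big). \tag{10}$$

We also use a standard fact. If a standard normal variable is conditioned to lie below $\tau\le-t/2$, its distance to $\tau$ is stochastically dominated by an exponential variable of rate $t/2$.

*Part 1.* Fix $M$, and replace $(V-b,x')$ by a blank whenever $V-b>-t+M/t$. We have $\Phi(-t+M/t)\sim e^Mk/n$. By (9), this censored observation has chi-square divergence $O_M(\eta^2k/n)$ from its counterpart under $N(0,1)\otimes K_x$. For all $N$ references together, the total variation distance is $O_M(\eta\sqrt k)\to0$.

By Chebyshev's inequality, at least $k$ observations are not blank with probability $1-O(e^{-M})-o(1)$. Let $M\to\infty$. Up to total variation $o(1)$, the $x_l'$ are then i.i.d. from $K_x$, and the $V_l-b$ are an independent copy of the $k$ smallest of $N$ standard normal variables.

Replacing $\delta$ by $b$ in (10), for all $k$ neighbors, costs $O(\eta\sqrt k)$. Replacing $A+b$ by $A$ in $s_l=(A+b)+(V_l-b)$ costs $O(\eta)$. After these changes, the law of $(z_l',s_l)_l$ no longer involves $x$ or the $x_l'$.

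*Part 2.* Fix a small $\epsilon=\epsilon(\rho)$. By Gaussian and binomial tail bounds, the $k+1$ smallest values of $V$ lie within $\epsilon t$ of $-t$, except with probability $n^{-c}$. By (10), each neighbor then fails to be a hub with probability at most $e^{-ct^2}$.

*Part 3.* Take $\theta=(x,V_{(k+1)})$, where $V_{(k+1)}$ is the $(k+1)$-th smallest value. Given $\theta$, the randomly ordered neighbors are i.i.d. from the law $\Pi_\theta$ of a reference conditioned on $V\le V_{(k+1)}$. On hubs, its density with respect to $P$ is at most

$$2\,\Phi\Big(\frac{V_{(k+1)}+(1+\rho)t/2}{\sqrt{1-\rho}}\Big)\Big/F_x(V_{(k+1)}).$$

On the event of part 2, the numerator is at most $n^{-c}$. The denominator is a uniform order statistic, so it exceeds $n^{-1-c/2}$ except with negligible probability.

For such $\theta$, obtain $p_\theta$ by restricting $\Pi_\theta$ to hubs and distributing the missing mass according to $P$. For other $\theta$, put $p_\theta=1$. Then $p_\theta\le n^{1-c}$ with a new $c$, and $\mathbb E\|p_\theta P-\Pi_\theta\|_1$ is negligible by part 2.

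Let $\Lambda_\tau$ be the law of $z'$ given $H+g\le\tau$. Set $\Lambda=\Lambda_{-t}$ and $\tau=V_{(k+1)}-b$. If $|\tau+t|\le1$, then (9) and (10) give $\|\Pi_\theta-K_x\otimes\Lambda_\tau\|_1=O(\eta)$.

The monotone coupling of standard normal variables truncated at $\tau$ and at $-t$ has mean displacement at most $|\tau+t|$. Hence (10) also gives $\|\Lambda_\tau-\Lambda\|_1\le C|\tau+t|$.

Finally, $\tau$ is within $\eta$ of the $(k+1)$-th smallest value $\tau'$ of $H+g$. The variable $-\log\Phi(\tau')$ has the law of $\sum_{j=k+1}^nE_j/j$, with $E_j$ independent standard exponentials. So $\mathbb E\log^2(n\Phi(\tau')/k)=O(1/k)$. Since $(\log\Phi)'\ge t-1$ on $(-\infty,-t+1]$, we obtain

$$\mathbb E\min\{1,|\tau+t|^2\}=O\big(\eta^2+1/(kt^2)\big)=o(1/k).\qquad∎$$

### A.3 Proofs of Theorem 2.1 and Corollary 2.2

*Proof of Theorem 2.1.* By Lemmas A.3 and A.4.2, a negligible expected fraction of the $nk$ edges ends outside the hubs. The expected fraction of vertices that receive any edge is therefore negligible. By exchangeability, with high probability none of $1,\dots,r$ receives an edge. On this event, $G$ is determined by the points $r+1,\dots,n$, together with the indices and scores of the neighbors of $1,\dots,r$ among them.

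Around each $y_i$ with $i\le r$, take the ball of mass $p_0$. With high probability these balls are small, each contains at least $k$ of the points $r+1,\dots,n$, and their centers satisfy $|\langle z_i,z_{i'}\rangle|\le d/2$. By Lemma A.2.2, with high probability none of those points lies in two balls. We may therefore select the $r$ neighbor lists one after another, deleting each list before selecting the next.

Apply Lemmas A.3 and A.4.1 at each of the $r$ steps. Up to total variation $o(1)$, the pair $((x_i)_{i\le r},u)$ has the law of the Gibbs experiment. To the same accuracy, it is independent of the neighbors' noise vectors, scores and indices, and of all remaining points.

Let $\Psi$ draw these other variables from their limiting product law, attach them to $u^*$, and assemble the graph. ∎

*Proof of Corollary 2.2.* The law $K_x$ is an exponential tilt of $\mu$ by a function with range of length at most $\beta\Delta^2$. Hence $\mathrm{KL}(K_x\|\mu)\le\beta^2\Delta^4/8$. By assumption $rk\beta^2\Delta^4\to0$. Pinsker's inequality shows that $(x^*,u^*)$ is within $o(1)$ of $\mu^{\otimes r}\otimes\mu^{\otimes rk}$. Now apply Theorem 2.1. ∎

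### A.4 Proof of Theorem 2.3

From here on, points and landmarks are written in the coordinates $\xi$. Multiplicative constants may depend on $\mu_0$ and $L$.

**Step 1: the lower bound.** By Theorem 2.1, every estimator based on $G$ has risk at least $\mathcal R_k-o(1)$. This settles fixed $k$.

If $k\to\infty$, let $m_0$ be the mean of $K_0$, and put $S_i=k^{-1/2}\sum_l(u_{il}-m_0)$. The covariance of $K_0$ tends to $\Sigma$. Uniformly in $\xi\in\operatorname{supp}\mu_0$ and in the landmarks,

$$\frac{dK_\xi^{\otimes k}}{dK_0^{\otimes k}}=\exp\big(2\langle\xi,S_i\rangle-2\xi^\top\Sigma\xi+o(1)\big).$$

By the central limit theorem, $S_i$ given $\xi_i$ converges in law to $N(2\Sigma\xi_i,\Sigma)$. This is (4) multiplied by $2\Sigma$. The display shows that the posterior is uniformly close to the posterior in this Gaussian experiment, which is continuous in $S_i$. Hence $\mathcal R_k\to\mathcal R_\infty$.

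Below, the *limit observation* of point $i$ is its list of landmarks if $k$ is fixed, and $S_i$ if $k\to\infty$. Let $\psi_a$ be the posterior expected loss of answer $a$ given the first $r$ limit observations. It is a bounded continuous function of them, and the claimed limit risk is $\mathbb E\min_a\psi_a$.

**Step 2: learning a kernel on the hubs.** Put $\nu=\int K_\xi\,\mu_0(d\xi)$ and

$$\Gamma(u,u')=k\int\Big(\frac{dK_\xi}{d\nu}(u)-1\Big)\Big(\frac{dK_\xi}{d\nu}(u')-1\Big)\mu_0(d\xi).$$

We have $dK_\xi/d\nu(u)=1+2\langle\xi,u\rangle/\sqrt k+O(1/k)$. So $\Gamma$ is positive semidefinite and bounded by a constant $C_*$ that does not depend on $k$. As $k\to\infty$, it tends uniformly to $4u^\top\Sigma u'$. Write $\Gamma_{jj'}=\Gamma(\xi_j,\xi_{j'})$.

Condition on which points are hubs and on the values of those points. Draw a fresh non-hub point, and pick a uniformly random ordered pair of distinct indices among its $k$ nearest hubs. Let $M$ be the conditional law of this pair, and let $\pi$ be its marginal. We claim that, in probability,

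$$\sum_{j,j'}\big|k(M_{jj'}-\pi_j\pi_{j'})-\pi_j\pi_{j'}\Gamma_{jj'}\big|\to0, \tag{11}$$

$$\sum_{j,j'}\pi_j\pi_{j'}(\hat\Gamma_{jj'}-\Gamma_{jj'})^2\to0. \tag{12}$$

*Proof of (11).* By Lemmas A.3 and A.4.2, we may instead use an unrestricted fresh point and its neighbors in the whole sample. This changes $M$ negligibly in expected $\ell_1$ norm.

By Lemmas A.3 and A.4.3, the sample together with this neighbor list is negligibly close to a planted model. In that model we draw $\theta$, fill $k$ random positions with draws from $p_\theta P$, and fill the others with draws from $P$.

Planting one point at an unknown position among at least $n-k$ has chi-square divergence at most $n^{1-c}/(n-k)$. We can therefore remove, one at a time, all plantings except the selected pair. Comparing densities with respect to $P^{\otimes n}$ times counting measure gives

$$M_{jj'}\approx n^{-2}\,\mathbb E_\theta[p_\theta(j)p_\theta(j')],\qquad \pi_j\approx n^{-1}\bar p(j),\qquad\bar p=\mathbb E_\theta p_\theta,$$

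with negligible expected $\ell_1$ errors. Here $p_\theta(j)$ is the value at the $j$-th sample point. Diagonal terms are negligible because $p_\theta\le n^{1-c}$.

After these substitutions, the expectation of the sum in (11) is at most

$$\big\|k\,\mathbb E_\theta[(p_\theta-\bar p)\otimes(p_\theta-\bar p)]-\Gamma\,\bar p\otimes\bar p\big\|_{L^1(P\otimes P)}+o(1).$$

If $p_\theta P$ is replaced by $K_\xi\otimes\Lambda$, this norm vanishes by the definition of $\Gamma$. The replacement costs $o(1)$, by Lemma A.4.3, the bound $\|K_\xi-\nu\|_1=O(k^{-1/2})$, and the Cauchy–Schwarz inequality. This proves (11).

*Proof of (12).* Let $\|E\|_\square=\max\sigma^\top E\sigma'$, the maximum being over sign vectors. In $\hat M$, drop the lists of hubs, and replace every other list by the $k$ nearest hubs. This changes $\hat M$ negligibly in expected $\ell_1$ norm.

Given the hubs, the modified lists are i.i.d. with pair law $M$. With high probability there are at most $n^{1-c}$ hubs. Hoeffding's inequality and a union bound over sign vectors on the hubs give $k\|\hat M-M\|_\square\to0$. In particular $k\|\hat\pi-\pi\|_1\to0$. By (11), the matrix

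$$E_{jj'}=k(\hat M_{jj'}-\hat\pi_j\hat\pi_{j'})-\hat\pi_j\hat\pi_{j'}\Gamma_{jj'}$$

satisfies $\|E\|_\square\to0$ in probability.

Up to an additive constant, the objective in (5) equals $\sum\hat\pi_j\hat\pi_{j'}(X_{jj'}-\Gamma_{jj'})^2-2\langle E,X\rangle$. Grothendieck's inequality states that $|\sum E_{jj'}\langle a_j,b_{j'}\rangle|\le2\|E\|_\square$ for vectors of norm at most one. So $|\langle E,X\rangle|\le2C_*\|E\|_\square$ for every feasible $X$. Since $\Gamma$ is feasible,

$$\sum_{j,j'}\hat\pi_j\hat\pi_{j'}(\hat\Gamma_{jj'}-\Gamma_{jj'})^2\le8C_*\|E\|_\square+1/n .$$

Replacing $\hat\pi$ by $\pi$ proves (12).

**Step 3: statistics of the held-out vertices.** With high probability, $1,\dots,R$ are not hubs, receive no edges, and have only hubs as neighbors. We may thus regard $\hat\Gamma$ as computed from the points $R+1,\dots,n$ alone. Given those points, we may treat the randomly ordered lists $(J_{il})_{l\le k}$, $i\le R$, as i.i.d. with pair law $M$.

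For fixed $k$, define

$$\hat T^R=\big(\hat\Gamma_{J_{il}J_{i'l'}}\big),\qquad T^R=\big(\Gamma(u_{il},u_{i'l'})\big),$$

indexed by distinct $i,i'\le R$ and by $l,l'\le k$. By (12), $\hat T^R-T^R\to0$ in probability.

For $k\to\infty$, let $D_{ii'}=k^{-1/2}\sum_l(e_{J_{il}}-e_{J_{i'l}})$, where $e_j$ are the coordinate vectors of $\mathbb R^n$. Define

$$\hat T^R=\big(D_{i_1i_2}^\top\hat\Gamma D_{i_3i_4}\big),\qquad T^R=\big(4(S_{i_1}-S_{i_2})^\top\Sigma(S_{i_3}-S_{i_4})\big),$$

indexed by four distinct indices up to $R$. The conditional second moment matrix of $D_{ii'}$ is

$$2\big(\operatorname{diag}\pi+(k-1)M-k\pi\pi^\top\big).$$

By (11), its entries are bounded in absolute value by those of $2\operatorname{diag}\pi+C\pi\pi^\top$, up to an error that is $o_P(1)$ in $\ell_1$.

The vectors $D_{i_1i_2}$ and $D_{i_3i_4}$ are conditionally independent. So each entry of $\hat T^R-T^R$ has conditional second moment at most

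$$C\sum_{j,j'}\pi_j\pi_{j'}\big(\hat\Gamma_{jj'}-4\xi_j^\top\Sigma\xi_{j'}\big)^2+o_P(1)=o_P(1).$$

Again $\hat T^R-T^R\to0$ in probability.

**Step 4: the statistics determine the posterior loss.** Take an infinite i.i.d. sequence of limit observations, and let $T^\infty$ collect all $T^R$. We show that each $\psi_a$ is almost surely a function of $T^\infty$.

Take a second sequence, marked by tildes, that is a conditionally independent copy given $T^\infty$. It suffices to show that both sequences give the same $\psi_a$. This follows if they differ by an isometry that preserves $\mu_0$, because $L$ depends only on distances. Both sequences obey the law of large numbers almost surely.

*The case $k\to\infty$.* Put $W_i=\Sigma^{1/2}S_i$. Averaging over $i_2$ and $i_4$ gives $\langle W_i,W_{i'}\rangle=\langle\tilde W_i,\tilde W_{i'}\rangle$ for $i\ne i'$. Almost surely, any $m$ vectors of either sequence form a basis. Hence $\tilde W_i=OW_i$ for a single orthogonal matrix $O$.

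This matrix preserves the law of $W_i$, whose covariance is $4\Sigma^4+\Sigma^2$. So $O$ commutes with $\Sigma$. It follows that $\tilde S_i=OS_i$, and that $O$ preserves the laws of both $2\Sigma\xi+\Sigma^{1/2}g$ and $\Sigma^{1/2}g$. Dividing characteristic functions shows that $O$ preserves $\mu_0$.

*The case of fixed $k\ge3$.* Let $\mathcal S=\operatorname{supp}\mu_0=\operatorname{supp}\nu$, and put $d_\Gamma(u,u')=\|\Gamma(u,\cdot)-\Gamma(u',\cdot)\|_{L^2(\nu)}$.

If $d_\Gamma(u,u')=0$, then $\Gamma(u,u)-2\Gamma(u,u')+\Gamma(u',u')=0$. So $dK_\xi/d\nu$ agrees at $u$ and $u'$ for every $\xi\in\mathcal S$. Then $\langle\xi,u-u'\rangle$ is constant on $\mathcal S$, which forces $u=u'$. Thus $d_\Gamma$ is a continuous metric on the compact set $\mathcal S$, and it induces the usual topology.

By averaging, $T^\infty$ determines all $d_\Gamma$-distances between landmarks. Both sequences of landmarks are dense in $\mathcal S$. So $u_{il}\mapsto\tilde u_{il}$ extends to a homeomorphism $g$ of $\mathcal S$. Since $k\ge3$, the law of large numbers shows that $g$ preserves the law $\int K_\xi^{\otimes3}\mu_0(d\xi)$.

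For $\phi\in C(\mathcal S)$, write $K\phi(\xi)=\int\phi\,dK_\xi$. These functions are dense in $L^2(\mu_0)$, because the Gaussian kernel is strictly positive definite on finite signed measures.

Invariance of the law of two landmarks shows that $K\phi\mapsto K(\phi\circ g)$ extends to a unitary operator $U$ with $U1=1$. Invariance of the law of three landmarks gives

$$\langle K\phi_1\cdot K\phi_2,\,K\phi_3\rangle=\langle UK\phi_1\cdot UK\phi_2,\,UK\phi_3\rangle .$$

By density, $U(K\phi\cdot w)=UK\phi\cdot Uw$ for all $w\in L^2(\mu_0)$. By induction, the families $(K\phi)_\phi$ and $(K(\phi\circ g))_\phi$ have the same joint moments. So, for $\xi\sim\mu_0$, the random measures $K_\xi$ and $g_*K_\xi$ have the same law.

The map $\xi\mapsto K_\xi$ is a continuous injection. Hence $g_*K_\xi=K_{g'\xi}$ for a bijection $g'$ of $\mathcal S$ that preserves $\mu_0$. Comparing likelihood ratios yields

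$$\langle g'\xi-g'\xi',\ gu-gu'\rangle=\langle\xi-\xi',\ u-u'\rangle\qquad\text{for all }\xi,\xi',u,u'\in\mathcal S.$$

Since $\mathcal S-\mathcal S$ spans $\mathbb R^m$, the maps $g$ and $g'$ are affine, with linear parts $B$ and $B^{-\top}$ for some invertible $B$. Both matrices map the bounded spanning set $\mathcal S-\mathcal S$ onto itself. So all positive and negative powers of the positive definite matrix $BB^\top$ are bounded, and $BB^\top=I$.

Now $g$ and $g'$ differ by a translation, and both map the compact set $\mathcal S$ onto itself. Therefore $g=g'$ is an isometry that preserves $\mu_0$.

**Step 5: the decision rule.** Fix $\epsilon>0$. By Step 4 and martingale convergence, $\mathbb E[\psi_a\mid T^R]\to\psi_a$ in $L^1$. By the theorems of Lusin and Stone–Weierstrass, there are an integer $R$ and polynomials $\hat\psi_a$ with rational coefficients such that, in the limit experiment,

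$$\mathbb P\Big(\max_a|\hat\psi_a(T^R)-\psi_a|\ge\epsilon\Big)\le\epsilon .$$

Our estimator returns an answer $\hat a$ that minimizes $\hat\psi_a(\hat T^R)$. It runs in polynomial time, since (5) is a convex program and neither $R$ nor the $\hat\psi_a$ depend on $n$.

Apply Theorem 2.1 with $R$ in place of $r$. Together with Step 3 and the convergence in Step 1, it shows that $\max_a|\hat\psi_a(\hat T^R)-\psi_a|\le2\epsilon$ with probability at least $1-\epsilon-o(1)$.

The same theorem shows that, up to total variation $o(1)$, the graph is conditionally independent of $\xi_1,\dots,\xi_R$ given their landmarks. The risk of $\hat a$ is therefore

$$\mathbb E\psi_{\hat a}+o(1)\le\mathbb E\min_a\psi_a+O(\epsilon)+o(1).$$

Taking $\epsilon$ small completes the proof. ∎
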